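# An elementary proof of the fluctuation bounds for entropy production estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Maldonado's fluctuation bounds for the waiting-time and hitting-time estimators of entropy production, for Gibbs measures on a full shift over a finite alphabet. These bounds concern every block length $n$ and every deviation $t$ above a threshold. Our proof uses only the Gibbs inequality. If the potential also satisfies $\sum_j j\,\mathrm{var}_j(\varphi)<\infty$, as Hölder potentials do, we remove the threshold: both estimators obey the two-sided bound $2\mathrm e^{-Bnt^2}$ for all $n\ge1$ and $t>0$.

Keywords: entropy production, Gibbs measures, waiting times, hitting times, concentration inequalities

## 1. Introduction

Entropy production measures how far a stationary process is from being reversible. In the Gibbsian formalism of Maes [16], its mean rate $\mathscr H$ is the relative entropy density of the process with respect to its time reversal. Chazottes and Redig [10] proposed to estimate $\mathscr H$ by comparing the time needed to find a block of length $n$ with the time needed to find the same block read backwards. Searching an independent trajectory gives the waiting-time estimator $\dot{\mathcal S}^{\mathrm w}_n$. Searching the trajectory that supplied the block gives the hitting-time estimator $\dot{\mathcal S}^\tau_n$.

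The results of [10] are asymptotic, and Maldonado [17] obtained bounds for finite $n$. His main result [17, theorem 4.1] is that, for the Gibbs measure $\mu$ of a Hölder potential, there are $C,B,t^*>0$ such that

$$\mu\times\mu\Big\{\Big|\tfrac1n\dot{\mathcal S}^{\mathrm w}_n-\mathscr H\Big|>t\Big\}\le C\mathrm e^{-nt/4}+4\mathrm e^{-Bnt^2}\qquad(n\ge1,\ t\ge t^*).\tag{M1}$$

For $n>1$, $t\ge t^*$ and suitable positive constants, he also gives the one-sided bound [17, theorem 4.2]

$$\mu\Big\{\mathscr H-\tfrac1n\dot{\mathcal S}^\tau_n>t\Big\}\le C\big(\mathrm e^{-Bnt^2}+\mathrm e^{-c_1nt}+\mathrm e^{-c_2n}+\mathrm e^{-c_3\mathrm e^{nt/3}}\big).\tag{M2}$$

The proofs rest on the exponential approximations of Abadi [1] and of Abadi and Vergne [2], and on a concentration inequality obtained from the spectral gap of the transfer operator [7]. The related bounds for entropy estimation in [8, 9] also combine an exponential approximation with a concentration inequality. We know of no other proof of (M1) or (M2).

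We show that none of these tools is needed. Each estimator is the logarithm of a ratio of two times, both at least 1, so it can be large in absolute value only if one of the times is very long. A very long time is unlikely, because every new block of the trajectory has a definite chance of being the one we want. This proves (M1) and (M2) together, with the stronger bound $6\exp(-\mathrm e^{nt/2})$ (theorem 4.1).

That argument takes advantage of the threshold $t^*$. We therefore also treat all $t>0$, under a summability condition that includes Hölder potentials (theorem 4.2). The only inequality quoted in that proof is the one of Azuma and Hoeffding.

The techniques have a history. Bounding a waiting time by inspecting disjoint blocks is due to Kontoyiannis [15]. Cristadoro, Degli Esposti, Jakšić and Raquépas [11] adapted it to decoupling inequalities such as (2) below. Block arguments and union bounds of this kind give the almost sure convergence of entropy production estimators in [12] and the large deviation principles for return and waiting times in [13]. The decomposition (8) is the one used in [10, 17]. The coupling in section 2.3 is the classical one for chains with complete connections [5], and its use for concentration follows Marton [18] and Chazottes, Gallo and Takahashi [6]. Our contribution is to observe that the block argument alone proves (M1) and (M2), and to assemble these ideas into a bound without threshold.

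Section 2 fixes the setting and proves a concentration bound for the entropy production itself. Section 3 defines the estimators. Section 4 contains the two theorems and their proofs. Section 2.3 is not used in the proof of theorem 4.1.

## 2. Setting and preliminaries

### 2.1. The Gibbs inequality

Let $A$ be a finite alphabet with at least two letters, and let $\sigma$ be the shift on $\Omega=A^{\mathbb Z}$. We write $x_i^j=x_i\cdots x_j$. For $a\in A^n$, let $[a]=\{\omega:\omega_1^n=a\}$ and $\bar a=a_n\cdots a_1$. The cylinder of the empty block is $\Omega$.

Throughout, $\varphi$ is a real function of $\omega_1,\omega_2,\dots$, and $\mu$ is a $\sigma$-invariant probability measure such that, for some $K>1$,

$$K^{-1}\le\frac{\mu[a]}{\exp\sum_{i=0}^{n-1}\varphi(\sigma^i\omega)}\le K\qquad(n\ge1,\ a\in A^n,\ \omega\in[a]).\tag1$$

The Gibbs measure of any Hölder potential satisfies (1) with a Hölder $\varphi$; see [4] and [17, section 2.1].

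Put $\kappa=K^3$. Applying (1) to $uv$ and $u$ at a point $\omega\in[uv]$, and to $v$ at $\sigma^{|u|}\omega$, gives

$$\kappa^{-1}\mu[v]\le\frac{\mu[uv]}{\mu[u]}\le\kappa\,\mu[v]\qquad\text{for all blocks }u,v.\tag2$$

Let $\delta=\kappa^{-1}\min_{b\in A}\mu[b]$ and $L=\log(1/\delta)$, so that $\kappa\le\mathrm e^L$. By (2), each letter has conditional probability at least $\delta$ after any block. Hence

$$\frac{\mu[ub]}{\mu[u]}\le1-\delta\quad(b\in A),\qquad\qquad\mu[a]\ge\mathrm e^{-Ln}\quad(a\in A^n).\tag3$$

### 2.2. Mean entropy production

Let $F(a)=\log(\mu[a]/\mu[\bar a])$. The entropy production up to time $n$ and the mean entropy production are

$$\dot{\mathbf S}_n(\omega)=F(\omega_1^n),\qquad\mathscr H=\lim_{n\to\infty}\frac{h_n}n,\qquad\text{where }h_n=\int\dot{\mathbf S}_n\,\mathrm d\mu .$$

Since $\overline{uv}=\bar v\bar u$, inequality (2) gives

$$|F(uv)-F(u)-F(v)|\le2L.\tag4$$

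By invariance, $|h_{n+m}-h_n-h_m|\le2L$, so the limit exists by Fekete's lemma. By (3), $|F(a)|\le Ln$ on $A^n$, and therefore $|\mathscr H|\le L$.

### 2.3. A concentration bound

Let $\mathrm{var}_j(\varphi)=\sup\{|\varphi(\omega)-\varphi(\eta)|:\omega_1^j=\eta_1^j\}$. To treat small deviations we assume

$$V:=\sum_{j\ge1}j\,\mathrm{var}_j(\varphi)<\infty.\tag5$$

This holds for Hölder $\varphi$, whose variations decay geometrically.

We use the Azuma–Hoeffding inequality [3, 14]: if $M_0,\dots,M_n$ is a martingale with $|M_k-M_{k-1}|\le D$, then $|M_n-M_0|>s$ has probability at most $2\exp(-s^2/(2nD^2))$.

**Proposition 2.1.** *Assume (1) and (5). There are $C,c>0$ such that, for all $n\ge1$ and $t>0$,*

$$\mu\{|\dot{\mathbf S}_n-n\mathscr H|>nt\}\le C\mathrm e^{-cnt^2}.$$

**Proof.** Constant factors are harmless, so we can replace $\mu$ by an explicit measure on $A^n$. Fix a one-sided sequence $\xi$ and put

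$$U(x)=\sum_{l=1}^n\varphi(x_l^n\xi),\qquad\nu(x)=\frac{\mathrm e^{U(x)}}Z,\qquad Z=\sum_{x\in A^n}\mathrm e^{U(x)}.$$

By (1), $Z\le K$ and $\mu[x]\le K^2\nu(x)$. Write $\nu(\cdot\,|v)$ for the law under $\nu$ of the remaining letters, given the initial block $v$.

*Comparing two pasts.* Let $v,v'\in A^i$, with $i<n$, end in the same $r\ge0$ letters. For $z\in A^{n-i}$,

$$U(vz)-U(v'z)=\sum_{l=1}^{i-r}\Big(\varphi(v_l^iz\xi)-\varphi\big((v')_l^iz\xi\big)\Big).$$

As $z$ varies, each of the two terms with index $l$ oscillates by at most $\mathrm{var}_{i-l+1}(\varphi)$. So the sum oscillates by at most $\gamma_r:=2\sum_{j>r}\mathrm{var}_j(\varphi)$. The ratio $\nu(z|v)/\nu(z|v')$ is proportional to the exponential of this sum, and it is at least 1 for some $z$. It is therefore at least $\mathrm e^{-\gamma_r}$ for every $z$. Summing out the later letters gives the same bound for the laws of the next letter. Under a maximal coupling, the two next letters thus agree with probability at least $\mathrm e^{-\gamma_r}$.

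*Coupling.* Let $u,u'\in A^k$ differ only in their last letter. Extend both to length $n$, one letter at a time, using a maximal coupling at each step. The continuations have laws $\nu(\cdot\,|u)$ and $\nu(\cdot\,|u')$. After any disagreement, and whatever the history, all later letters agree with probability at least $\prod_{r\ge0}\mathrm e^{-\gamma_r}=\mathrm e^{-2V}$. The total number of disagreements is therefore dominated by a geometric variable of mean $\mathrm e^{2V}$.

The function $F$ vanishes on single letters. By (4), applied twice, $|F(ybz)-F(y)-F(z)|\le4L$ for any letter $b$ and blocks $y,z$. Changing one letter thus changes $F$ by at most $8L$, and

$$\big|\mathbb E_\nu[F\,|\,u]-\mathbb E_\nu[F\,|\,u']\big|\le D:=8L\mathrm e^{2V}.$$

The martingale $M_k=\mathbb E_\nu[F\,|\,x_1^k]$ consequently has increments bounded by $D$. The Azuma–Hoeffding inequality and $\mu[x]\le K^2\nu(x)$ give

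$$\mu\{|\dot{\mathbf S}_n-M_0|>s\}\le2K^2\mathrm e^{-s^2/(2nD^2)}\qquad(s>0).\tag6$$

*Centring.* Integrating (6) in $s$ gives $|h_n-M_0|\le K^2D\sqrt{2\pi n}$. Also $|h_{mn}-mh_n|\le2Lm$ by section 2.2. Dividing by $m$ and letting $m\to\infty$ gives $|n\mathscr H-h_n|\le2L$. Hence $|M_0-n\mathscr H|\le\beta\sqrt n$, with $\beta$ independent of $n$. If $nt^2\ge4\beta^2$, the claim follows from (6) with $s=nt/2$ and $c=1/(8D^2)$. Otherwise it is trivial once $C\ge\mathrm e^{4c\beta^2}$. □

## 3. The estimators

For $a\in A^n$, let $\tau_a(\eta)=\inf\{k\ge1:\eta_{k+1}^{k+n}=a\}$. Let $\omega,\omega'$ be independent with law $\mu$, and write $\mathbb P=\mu\times\mu$. Both estimators of [10] have the form

$$\dot{\mathcal S}_n=\log\frac{T_-}{T_+},\qquad T_+=\tau_{\omega_1^n}(\eta),\qquad T_-=\tau_{\overline{\omega_1^n}}(\eta).$$

The choice $\eta=\omega'$ gives $\dot{\mathcal S}_n^{\mathrm w}$, and the choice $\eta=\omega$ gives $\dot{\mathcal S}_n^\tau$. We treat the two together.

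Let $p_+=\mu[\omega_1^n]$ and $p_-=\mu[\overline{\omega_1^n}]$ be the probabilities of the two target blocks. Below, $(T,p)$ stands for either $(T_+,p_+)$ or $(T_-,p_-)$, and $a$ for the corresponding target.

## 4. Fluctuation bounds

**Theorem 4.1.** *Assume (1), and let $t^*=6L+2$. For either estimator, all $n\ge1$ and all $t\ge t^*$,*

$$\mathbb P\Big\{\Big|\tfrac1n\dot{\mathcal S}_n-\mathscr H\Big|>t\Big\}\le6\exp\big(-\mathrm e^{nt/2}\big).$$

The right-hand side is at most $6\mathrm e^{-nt/4}$, and also at most $6\exp(-\mathrm e^{nt/3})$. So theorem 4.1 contains (M1) and (M2), with $C=6$, $c_3=1$ and arbitrary $B,c_1,c_2>0$.

**Theorem 4.2.** *Assume (1) and (5). There is $B>0$ such that, for either estimator, all $n\ge1$ and all $t>0$,*

$$\mathbb P\Big\{\Big|\tfrac1n\dot{\mathcal S}_n-\mathscr H\Big|>t\Big\}\le2\mathrm e^{-Bnt^2}.$$

**Remark 4.1.** The statements in [17] leave $t^*$ unspecified, and our value differs from the one produced by the proof there. Theorem 4.2 shows that, for Hölder potentials, (M1) and (M2) hold with every positive threshold, with constants that do not depend on it. Condition (5) is the one under which [17, remark 4.1] expects the result to extend beyond the Hölder case.

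The proof of theorem 4.1 needs one estimate, a version of the block argument of [11, 15].

**Lemma 4.1.** *Assume (1). For every $x>0$, we have $\mathbb P\{pT>x\}\le3\mathrm e^{-x/(\kappa n)}$.*

**Proof.** Condition on $\omega_1^n$, which fixes $a$ and $p$. Let $j\ge1$. Given also $\eta_1^{jn}$, the next $n$ letters of $\eta$ spell $a$ with probability at least $p/\kappa$, by (2). This holds for $\eta=\omega'$ by independence, and for $\eta=\omega$ because $\omega_1^n$ is part of $\eta_1^{jn}$. If these letters do spell $a$, then $T\le jn$.

The event $pT>x$ therefore requires failure at each of $j=1,\dots,m$, where $m=\lfloor x/(np)\rfloor$. Its conditional probability is at most

$$(1-p/\kappa)^m\le\mathrm e^{-mp/\kappa}\le\mathrm e^{1-x/(\kappa n)}.\qquad\square$$

In particular, $T_+$ and $T_-$ are almost surely finite.

**Proof of theorem 4.1.** Since $T_\pm\ge1$, we have $|\dot{\mathcal S}_n|\le\log\max(T_+,T_-)$. Recall that $|\mathscr H|\le L$. If $|\frac1n\dot{\mathcal S}_n-\mathscr H|>t$, then one of the two times satisfies $T>\mathrm e^{n(t-L)}$, and hence $pT>\mathrm e^{n(t-2L)}$ by (3). Since $\kappa n\le\mathrm e^{n(L+1)}$, lemma 4.1 bounds the probability of this by

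$$2\cdot3\exp\big(-\mathrm e^{n(t-3L-1)}\big),$$

and $t-3L-1\ge t/2$ for $t\ge t^*$. □

This completes the proof of (M1) and (M2). For small deviations we must also exclude times that are too short, including those at which an occurrence of $a$ overlaps $\omega_1^n$.

**Lemma 4.2.** *Assume (1). For every $s>0$,*

$$\mathbb P\{|\log(pT)|>s\}\le4\kappa n\,\mathrm e^{-s}+n\,\mathrm e^{-\delta n/2}.\tag7$$

**Proof.** Lemma 4.1 and the inequality $\mathrm e^{-y}\le1/y$ give $\mathbb P\{pT>\mathrm e^s\}\le3\kappa n\mathrm e^{-s}$. It remains to consider the event $pT<\mathrm e^{-s}$.

Let $k\ge n$. Conditioning on $\omega_1^n$ and $\eta_1^k$ and using the upper bound in (2), we get $\mathbb P\{T=k\,|\,\omega_1^n\}\le\kappa p$. At most $\mathrm e^{-s}/p$ positive integers $k$ satisfy $pk<\mathrm e^{-s}$. These values of $T$ thus contribute at most $\kappa\mathrm e^{-s}$.

Now let $1\le k<n$. Reveal $\eta_1,\eta_2,\dots$ in order, after first revealing $\omega$ if $\eta=\omega'$. The event $T=k$ requires $\eta_{k+j}=a_j$ for every $j$ with $n/2<j\le n$. Here $a_j$ is $\omega_j$ or $\omega_{n+1-j}$. Both indices are smaller than $k+j$, so $a_j$ is known before $\eta_{k+j}$ is revealed. By (3), each of these requirements is met with conditional probability at most $1-\delta$, and there are at least $n/2$ of them. Hence $\mathbb P\{T<n\}\le n(1-\delta)^{n/2}\le n\mathrm e^{-\delta n/2}$. □

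**Proof of theorem 4.2.** Denote the probability in the statement by $Q$. It suffices to prove $Q\le C\mathrm e^{-cnt^2}$ for some $C\ge2$ and $c>0$. Indeed, with $\alpha=\log2/\log C\le1$, we then have $Q\le Q^\alpha\le2\mathrm e^{-\alpha cnt^2}$. In what follows, $C$ and $c$ may change but do not depend on $n$ or $t$.

If $nt^2\le1$, the bound is trivial for large $C$. If $t\ge t^*$, it follows from theorem 4.1, because $\mathrm e^{nt/2}\ge nt^2/8$.

Suppose then that $nt^2>1$ and $t<t^*$. By the definitions,

$$\dot{\mathcal S}_n-n\mathscr H=(\dot{\mathbf S}_n-n\mathscr H)+\log(p_-T_-)-\log(p_+T_+).\tag8$$

Apply proposition 2.1 with $t/2$ to the first term, and (7) with $s=nt/4$ to the other two. This gives

$$Q\le C\mathrm e^{-cnt^2}+8\kappa n\,\mathrm e^{-nt/4}+2n\,\mathrm e^{-\delta n/2}.$$

Since $nt^2>1$, we have $n\le(nt)^2$. The last two terms are therefore at most $C\mathrm e^{-nt/8}$ and $C\mathrm e^{-\delta n/4}$. Since $t<t^*$, we have $nt\ge nt^2/t^*$ and $n\ge nt^2/(t^*)^2$. So both terms are at most $C\mathrm e^{-cnt^2}$, as required. □
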